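# Best Variance Rates for Sudoku Latin Square Simulation of Finite Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the simulation of a sorted array of $N=p^2$ copies of a Markov chain by Sudoku Latin square sampling. El Haddad, El Maalouf, Lécot and L'Ecuyer proved an $\mathcal O(N^{-3/2})$ variance bound for this method and observed that some values of $p$ do better than others. We determine how far the bound can be improved for their sampler on a finite state space. At a fixed step, we compute the leading term of the variance, whose coefficient is almost periodic in $p$. The variance is never $o(N^{-3/2})$ unless the problem is additive, yet every chain has infinitely many sample sizes with a better exponent. For a given nonconstant cost and almost every $K$-state chain, the best exponent is exactly $3/2+1/(2d)$, where $d=(K-1)(K+n-2)$ at step $n\ge3$ from a fixed initial state. In the limit of many steps, $d=K(K-1)$ for Sudoku sampling and $d=K^2-1$ for simple stratified sampling. For almost every chain started out of equilibrium, no choice of sample sizes improves the exponent $3/2$ uniformly in time. We also construct a three-state chain whose variance at step $n$ has exact order $N^{-2+2^{-n}}$ when $p\equiv\pm2\pmod 6$.

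## 1 Introduction

Let $\{X_n,n\ge0\}$ be a Markov chain on an ordered state space, and suppose that an expected cost $\mathbb E[c(X_n)]$ is estimated from $N$ simulated copies. Independent copies give a variance of order $N^{-1}$. Lécot and Tuffin [12] proposed to sort the copies at every step and to advance them together with a well-distributed set of points in the unit square. L'Ecuyer, Lécot and Tuffin [13] analyzed a randomized version, Array-RQMC, and obtained an $\mathcal O(N^{-3/2})$ bound for one-dimensional states and stratified points. Later work treats scrambled nets with Hilbert sorting [6], stratification in several dimensions [4], and Metropolis–Hastings chains [1].

The closest work is that of El Haddad, El Maalouf, Lécot and L'Ecuyer [2]. They proved the $\mathcal O(N^{-3/2})$ bound on discrete state spaces for *simple stratified sampling* (SSS) and *Sudoku Latin square sampling* (SLSS), with $N=p^2$. They gave no lower bound. Their constant is larger for SLSS, although SLSS performed better in their experiments. They also reported an anomaly: in a diffusion example, SLSS was more accurate when $p$ was a multiple of 20, and they switched to prime values of $p$ to avoid the oscillations.

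We show that such oscillations are a general feature of both samplers, and that they determine the best attainable rate. We work with $K<\infty$ states. At a fixed step, this covers any chain that can have visited only finitely many states, including the three examples of [2]. Our results are the following.

- At step $n$, the SLSS variance is $\Phi_n(p)N^{-3/2}+\mathcal O(N^{-7/4})$, with an explicit almost periodic $\Phi_n$. Either the problem is additive and the variance is $\mathcal O(N^{-2})$, or the order $N^{-3/2}$ is attained on a set of $p$ with bounded gaps.
- For a given nonconstant cost and almost every chain, we find the best exponent that any choice of sample sizes can give. We do so at step $n\ge2$ from a generic initial law, at step $n\ge3$ from a fixed state, and in the limit of many steps. In the first and last settings, SLSS has a strictly better exponent than SSS. With two states, the long-run exponents are $7/4$ and $5/3$.
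- For a given nonconstant cost and almost every chain started out of equilibrium, the largest variance over all steps has order $N^{-3/2}$ for every large $N$.
- When the leading term vanishes, other rates appear. A single three-state chain realizes the exponents $3/2,7/4,15/8,\dots$ at successive steps.

Several ingredients are known. The Sudoku point set of [2] is the planar case of that in [3], and it shares its permutations between rows and between columns as in Kensler's correlated multi-jittered sampling [10]. Fractional parts are familiar in the variance of systematic sampling [9] and stratified resampling [5]. We use the standard martingale decomposition of a particle estimator and the classical variance formula for permutation statistics [7]. The number-theoretic inputs are Dirichlet's theorem and a theorem of Kleinbock and Margulis [11]. To our knowledge, neither the link between these simulation methods and simultaneous Diophantine approximation nor the resulting exponents have appeared before.

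Sect. 2 recalls the two schemes. Sect. 3 contains the variance analysis and Sect. 4 the examples. The lemmas are proved in Sect. 5, and Sect. 6 concludes.

## 2 Stratified Simulations of Markov Chains

The state space is $\{1,\dots,K\}$ with $K\ge2$. The transition matrix is $\mathbf P=(P(i,j))$, and $\mu_t=\mu_0\mathbf P^t$ is the law of $X_t$. A vector or matrix is *positive* if all its entries are. Put $I:=(0,1]$ and

$$q_h(i):=\sum_{j\le h}P(i,j),\qquad F_i^{-1}(u):=\min\{h:q_h(i)\ge u\},\quad u\in I.$$

For a real column vector $s$, let $\Delta_hs:=s(h)-s(h+1)$ and $TV(s):=\sum_{h<K}|\Delta_hs|$. We associate with $s$ the step functions

$$g_i(u):=s(F_i^{-1}(u))=s(K)+\sum_{h<K}\Delta_hs\;1\{u\le q_h(i)\}.\tag{1}$$

Let $N=p^2$ with $p\ge2$, and let $\widehat\mu_t$ be the empirical law of the $N$ copies at step $t$. Write $x_t(i):=\sum_{j\le i}\mu_t(j)$ and $\widehat x_t(i):=\sum_{j\le i}\widehat\mu_t(j)$, and put

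$$e_t:=\max_i|\widehat x_t(i)-x_t(i)|.$$

We assume that $\mathbb E[\widehat\mu_0]=\mu_0$ and $e_0\le1/N$. This holds if the initial state is fixed. It also holds if the initial states are generated by inversion from one uniform point in each interval $((k-1)/N,k/N]$.

Each step uses $N$ points $W_\ell\in I^2$, $\ell\in\{1,\dots,p\}^2$, independent of the past $\mathcal F_t$. The point $W_\ell$ is uniform on the cell in column $\ell_1$ and row $\ell_2$ of the $p\times p$ grid. Its first coordinate selects the copy of rank $\lceil NW_{\ell,1}\rceil$ in the sorted array. If that copy is in state $i$, the point produces the new state $F_i^{-1}(W_{\ell,2})$. Thus

$$\widehat\mu_{t+1}s=\frac1N\sum_\ell G(W_\ell),\qquad G(u_1,u_2):=g_i(u_2)\ \text{ for }u_1\in(\widehat x_t(i-1),\widehat x_t(i)].\tag{2}$$

It follows that $\mathbb E[\widehat\mu_{t+1}s\mid\mathcal F_t]=\widehat\mu_t\mathbf Ps$, so all the estimators are unbiased. For a cost vector $c$, we study

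$$V_n(N):=\operatorname{Var}(\widehat\mu_nc),\qquad V_\infty(N):=\limsup_{n\to\infty}V_n(N).$$

The second quantity concerns the array average at one late step, not an average over time. When $\mathbf P$ is positive, its stationary law is denoted by $\pi$ and the partial sums of $\pi$ by $x_\infty(i)$.

### 2.1 Simple Stratified Sampling

The points $W_\ell$ are independent. *In every statement about SSS, we assume that $\mathbf P$ is positive and that $\mu_0$ is either positive or a point mass.*

### 2.2 Sudoku Latin Square Sampling

As in [2],

$$W_{\ell,1}=\frac{\ell_1-1}p+\frac{\sigma_1(\ell_2)-1+\xi^1_\ell}{p^2},\qquad W_{\ell,2}=\frac{\ell_2-1}p+\frac{\sigma_2(\ell_1)-1+\xi^2_\ell}{p^2}.\tag{3}$$

Here $\sigma_1,\sigma_2$ are uniform permutations of $\{1,\dots,p\}$, the $\xi^j_\ell$ are uniform on $I$, and all these variables are independent. Each coordinate takes exactly one value in each interval $((k-1)/N,k/N]$.

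## 3 Convergence Analysis

Constants may depend on $\mathbf P$, $\mu_0$, $c$ and a fixed horizon $n$, but never on $p$. We write $f\asymp g$ when $f/g$ lies between two positive constants, and $\|\cdot\|$ for the $L^2$ norm. For real $z$, let $\{z\}$ be its fractional part and $\langle z\rangle$ its distance to the nearest integer. Define

$$\psi_z(v):=1\{v\le\{z\}\}-\{z\},\qquad\kappa(z,z'):=\int_I\psi_z\psi_{z'}=\min(\{z\},\{z'\})-\{z\}\{z'\}.$$

The kernel $\kappa$ is 1-periodic and 1-Lipschitz in each variable. With $\kappa(z):=\kappa(z,z)$, we have

$$\|\psi_z-\psi_{z'}\|^2=\kappa(z-z'),\qquad\tfrac12\langle z\rangle\le\kappa(z)\le\langle z\rangle.\tag{4}$$

Given $s$, put $\gamma_i^p:=\sum_{h<K}\Delta_hs\,\psi_{pq_h(i)}$. In particular, $\gamma_i^1=g_i-\int_Ig_i$. For a probability vector $\mu$ with partial sums $x(i)$, define $\Psi_p(\mu,s):=A_p(\mu,s)+B_p(\mu,s)$ as follows. For SLSS,

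$$A_p:=\Big\|\sum_{i<K}\psi_{px(i)}\otimes(\gamma^1_i-\gamma^1_{i+1})\Big\|^2,\qquad B_p:=\sum_{i<j}\mu(i)\mu(j)\|\gamma_i^p-\gamma_j^p\|^2,\tag{5}$$

where $(f\otimes g)(u_1,u_2)=f(u_1)g(u_2)$. For SSS,

$$A_p:=\sum_{i<K}\kappa(px(i))\|g_i-g_{i+1}\|^2,\qquad B_p:=\sum_i\mu(i)\sum_{h<K}\kappa(pq_h(i))(\Delta_hs)^2.\tag{6}$$

The term $A_p$ comes from the vertical discontinuities of $G$, and $B_p$ from the horizontal ones.

Let $Q$ consist of the differences $q_h(i)-q_h(1)$, $h<K$, $i\ge2$, for SLSS. For SSS, let it consist of all the $q_h(i)$, $h<K$. This distinction will separate the two methods. Set

$$\delta(p,\mu):=\max\{\langle pz\rangle:z\in Q\cup\{x(1),\dots,x(K-1)\}\}.$$

By (4) and the Lipschitz property of $\kappa$, there is a constant $C$ depending only on $K$ such that

$$\Psi_p(\mu,s)\le C\,TV(s)^2\,\delta(p,\mu),\tag{7}$$

$$|\Psi_p(\mu,s)-\Psi_p(\mu',s)|\le C\,TV(s)^2\,p\max_i|x(i)-x'(i)|.\tag{8}$$

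### 3.1 The Leading Term

**Lemma 1.** *For each method there is a constant $C$, independent of $p$, $t$ and $s$, such that*

$$\big|N^2\operatorname{Var}(\widehat\mu_{t+1}s\mid\mathcal F_t)-p\Psi_p(\mu_t,s)\big|\le C\,TV(s)^2\Big(1+\sqrt{p\,\delta(p,\mu_t)}+Ne_t\Big).$$

For $n<\infty$, define

$$\Phi_n(p):=\sum_{t<n}\Psi_p(\mu_t,\mathbf P^{n-1-t}c),\qquad\delta_n(p):=\max_{t<n}\delta(p,\mu_t).$$

For positive $\mathbf P$, define also $\Phi_\infty(p):=\sum_{k\ge0}\Psi_p(\pi,\mathbf P^kc)$ and $\delta_\infty(p):=\delta(p,\pi)$.

**Proposition 1.** *Let $n\ge1$ be fixed, or let $n=\infty$ and $\mathbf P$ be positive. For each method,*

$$N^2V_n(N)=p\,\Phi_n(p)+\mathcal O\Big(1+\sqrt{p\,\delta_n(p)}\Big),\qquad\Phi_n(p)=\mathcal O(\delta_n(p)).\tag{9}$$

*For $n=\infty$, this remains true if $V_\infty$ is defined by a lower limit.*

*Proof.* The sequence $\widehat\mu_t\mathbf P^{n-t}s$, $0\le t\le n$, is a martingale. Hence

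$$\operatorname{Var}(\widehat\mu_ns)=\operatorname{Var}(\widehat\mu_0\mathbf P^ns)+\sum_{k<n}\mathbb E\big[\operatorname{Var}(\widehat\mu_{n-k}\mathbf P^ks\mid\mathcal F_{n-1-k})\big].\tag{10}$$

Put $v_t:=N^2\max_i\operatorname{Var}(\widehat x_t(i))$. Then $v_0\le1$ and $\mathbb E[Ne_t]\le K\sqrt{v_t}$. Lemma 1 gives

$$\begin{aligned}&\Big|N^2\operatorname{Var}(\widehat\mu_ns)-p\sum_{k<n}\Psi_p(\mu_{n-1-k},\mathbf P^ks)\Big|\\&\quad\le TV(\mathbf P^ns)^2+C\sum_{k<n}TV(\mathbf P^ks)^2\Big(1+\sqrt{p\,\delta(p,\mu_{n-1-k})}+\sqrt{v_{n-1-k}}\Big),\end{aligned}\tag{11}$$

with $C$ independent of $n$ and $s$.

1. Let $n$ be finite. Apply (11) and (7) at each step $m\le n$, taking for $s$ the indicators of the sets $\{1,\dots,i\}$. We obtain $v_m\le C(1+p\delta_n(p)+\max_{t<m}\sqrt{v_t})$. By induction, $v_m=\mathcal O(1+p\delta_n(p))$. Now (11) with $s=c$, together with (7), gives (9).

2. Let $\mathbf P$ be positive. Each multiplication by $\mathbf P$ contracts $\max s-\min s$ by a fixed factor $\rho<1$, so $TV(\mathbf P^ks)\le K\rho^kTV(s)$. Fix $p$. The $v_t$ are bounded by $N^2$, and $\mu_t\to\pi$. We may therefore take upper and lower limits in (11), the sums being dominated by a geometric series. With indicators, $\bar v:=\limsup_tv_t$ satisfies $\bar v\le C(1+p\delta_\infty(p)+\sqrt{\bar v})$. Thus $\bar v=\mathcal O(1+p\delta_\infty(p))$, and $s=c$ gives (9). $\square$

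For positive $\mathbf P$, taking suprema instead of limits in the last argument gives $\sup_tv_t\le C(p+\sqrt{\sup_tv_t})$. Consequently

$$\sup_tv_t=\mathcal O(p).\tag{12}$$

Call the problem *additive at horizon $n$* if, for each $t<n$, the functions $u\mapsto(\mathbf P^{n-1-t}c)(F_i^{-1}(u))$ with $\mu_t(i)>0$ differ from one another only by constants.

We shall use Dirichlet's theorem [14, Chap. II]: for real $z_1,\dots,z_d$ and $T>1$, some integer $1\le p\le T$ satisfies $\max_j\langle pz_j\rangle\le T^{-1/d}$. In particular, $\max_j\langle pz_j\rangle\le p^{-1/d}$ for infinitely many $p$.

**Proposition 2.** *For SLSS, any finite chain, any cost and any fixed $n\ge1$, the following hold.*

1. *If the problem is additive, then $V_n(N)=\mathcal O(N^{-2})$.*
2. *Otherwise, there is $a>0$ such that $V_n(N)\ge aN^{-3/2}$ on an infinite set of integers $p$ with bounded gaps.*
3. *In either case, $V_n(N)=\mathcal O(N^{-3/2-1/(2d)})$ along an infinite sequence of $p$, where $d=(K-1)(K+n-1)$.*

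*Proof.*

1. By unbiasedness, $\widehat\mu_t$ charges only states charged by $\mu_t$. For $s=\mathbf P^{n-1-t}c$, we thus have $G(u)=f(u_1)+g(u_2)$. Here $f$ is constant on each interval $((k-1)/N,k/N]$ and $g$ is one of the $g_i$. Since both coordinates are stratified into these intervals, $f$ is integrated exactly and $g$ with error at most $TV(s)/N$. Apply (10).

2. By (5), nonadditivity means that $B_1(\mu_t,\mathbf P^{n-1-t}c)>0$ for some $t$. Thus $\Phi_n(1)>0$. Now $\Phi_n(p)$ is a continuous function of the vector formed by the $px_t(i)$ and $pq_h(i)$ modulo 1. An orbit of a torus rotation returns to each neighborhood of its starting point with bounded gaps. Hence $\Phi_n(p)\ge\Phi_n(1)/2$ on a set with bounded gaps, and (9) applies.

3. The quantity $\delta_n$ involves $(K-1)^2+n(K-1)=d$ numbers. Combine Dirichlet's theorem with (9). $\square$

### 3.2 The Best Sample Sizes

Call $(\mathbf P,c)$ *regular* if the following conditions hold:

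- $\mathbf P$ is positive and invertible;
- the $K(K-1)$ numbers $q_h(i)$, $h<K$, are distinct;
- $\sum_{h<K}\epsilon_h\Delta_h(\mathbf Pc)\ne0$ for every nonzero $\epsilon\in\{-1,0,1\}^{K-1}$.

For a given nonconstant $c$, these conditions exclude only the zero sets of finitely many nonzero polynomials in $\mathbf P$. They therefore hold for Lebesgue-almost every stochastic matrix. They also imply that every $\mathbf P^kc$ is nonconstant.

**Lemma 2.** *Let $(\mathbf P,c)$ be regular. For each method, the following hold.*

1. *For each nonconstant $s$, there is $a>0$ such that $A_p(\mu,s)\ge a\max_i\langle px(i)\rangle$ for all $p$ and $\mu$.*
2. *For each positive $\mu$, there is $a>0$ such that $B_p(\mu,\mathbf Pc)\ge a\max_{z\in Q}\langle pz\rangle$ for all $p$.*

We consider three settings and attach an integer $d\ge2$ to each method.

**Table 1** The integer $d$ in the best exponent $3/2+1/(2d)$

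| Setting | SLSS | SSS |
|---|---|---|
| (a) $2\le n<\infty$, positive $\mu_0$ | $(K-1)(K+n-1)$ | $(K-1)(K+n)$ |
| (b) $3\le n<\infty$, fixed initial state | $(K-1)(K+n-2)$ | $(K-1)(K+n-2)$ |
| (c) $n=\infty$ | $K(K-1)$ | $K^2-1$ |

**Proposition 3.** *Let $(\mathbf P,c)$ be regular. In each setting of Table 1 and for each method,*

$$V_n(N)+N^{-2}\asymp N^{-3/2}\delta_n(p)+N^{-2}.$$

*Proof.* The upper bound is in (9). For the lower bound, apply the first part of Lemma 2 to each term of $\Phi_n$ in (a) and (b), and to the term $k=0$ in (c). Apply the second part to the term containing $\mathbf Pc$, whose probability vector ($\mu_{n-2}$ or $\pi$) is positive. This gives $\Phi_n\ge a\delta_n$ for some $a>0$. By (9),

$$N^2V_n\ge ap\delta_n-C\big(1+\sqrt{p\delta_n}\big)\ge\tfrac a2p\delta_n-C'.\qquad\square$$

Finding the best sample size is therefore a problem of simultaneous approximation. The numbers to be approximated are algebraically dependent, because $\mu_t$ and $\pi$ are functions of $\mu_0$ and $\mathbf P$. The following result handles this dependence.

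**Theorem** (Kleinbock and Margulis [11, Conjecture H₂ and Theorem A]). *Let $f_1,\dots,f_m$ be real analytic on a connected open subset $U$ of a Euclidean space, and suppose that $1,f_1,\dots,f_m$ are linearly independent over $\mathbb R$. For almost every $w\in U$ and every $\varepsilon>0$, we have $\prod_j\langle pf_j(w)\rangle>p^{-1-\varepsilon}$ for all large $p$.*

The parameter $w$ is the positive pair $(\mu_0,\mathbf P)$ in setting (a), and the positive matrix $\mathbf P$ in (b) and (c). Define a list $\mathcal L$ of analytic functions of $w$ as follows, with $h$ ranging over $1,\dots,K-1$.

- In (a) and (c), it contains the $q_h(i)-q_h(1)$ for $i\ge2$, the $q_h(1)$, and the $x_t(h)$. Here $0\le t<n$ in (a) and $t=\infty$ in (c).
- In (b), it contains all the $q_h(i)$, and the $x_t(h)$ for $2\le t<n$.

**Lemma 3.** *In each setting, the constant 1 and the functions in $\mathcal L$ are linearly independent over $\mathbb R$.*

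**Proposition 4.** *Fix a nonconstant cost $c$ and a setting of Table 1. For almost every value of the parameter, the following hold.*

1. *For each method and each $\varepsilon>0$, we have $V_n(N)\ge N^{-3/2-1/(2d)-\varepsilon}$ for all large squares $N$.*
2. *For each method and each large budget $R$, there is a square $N_R\le R$ such that, as $R\to\infty$,*
$$N_R=R^{1-o(1)},\qquad V_n(N_R)=R^{-3/2-1/(2d)+o(1)}.$$
3. *In (a) and (c), the sizes $N_R$ for SLSS can be chosen so that SSS has variance $N_R^{-3/2+o(1)}$ at these sizes. In (b), the variances of the two methods have the same order for all large $N$.*

*Proof.* We may suppose that $(\mathbf P,c)$ is regular. By Lemma 3 and the theorem above, we may also suppose that, for every $\varepsilon>0$ and all large $p$,

$$\prod_{z\in\mathcal L}\langle pz\rangle>p^{-1-\varepsilon}.\tag{13}$$

In particular, every $z\in\mathcal L$ is irrational.

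Let $z_1,\dots,z_d$ be the list $\mathcal L$, with the $q_h(1)$ removed in the case of SLSS in (a) and (c). Its length is the one given in Table 1. Put $m(p):=\max_j\langle pz_j\rangle$. Modulo 1, the $z_j$ and the numbers defining $\delta_n$ are integer combinations of one another. In (b), this uses $x_0(h)\in\{0,1\}$ and $x_1(h)=q_h(i_0)$, where $i_0$ is the initial state. Hence $\delta_n(p)\asymp m(p)$.

1. Removing factors from (13) only increases the product. Therefore $m(p)\ge p^{-(1+\varepsilon)/d}$ for large $p$. Since $d\ge2$, we have $p\,m(p)\to\infty$, and Proposition 3 gives
$$V_n(N)\asymp p^{-3}m(p)\quad\text{for large }p.\tag{14}$$
This proves the first assertion.

2. Dirichlet's theorem provides $p_R\le\sqrt R$ with $m(p_R)\le R^{-1/(2d)}$. Irrationality forces $p_R\to\infty$. The lower bound on $m$ then gives $p_R=R^{1/2-o(1)}$ and $m(p_R)=R^{-1/(2d)+o(1)}$. Take $N_R:=p_R^2$ and use (14).

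3. In (a) and (c), the sizes just chosen for SLSS satisfy $\prod_{j\le d}\langle p_Rz_j\rangle\le1/p_R$. The list $\mathcal L$ also contains $q_1(1)$, so (13) forces $\langle p_Rq_1(1)\rangle\ge p_R^{-\varepsilon}$ for large $R$. Apply (14) to SSS. In (b), the function $m$ is the same for both methods. $\square$

*Remark 1.* In (a) and (c), the peak gain of SLSS over SSS at equal sample size is thus $N^{1/(2d)+o(1)}$ for almost every parameter, with $d$ taken from the SLSS column. It cannot be larger, because the SSS variance is $\mathcal O(N^{-3/2})$.

*Remark 2.* Since $d$ grows with $K$ and $n$, no exponent above $3/2$ is valid for all finite chains, even if the sample sizes are chosen separately for each chain. Computing $N_R$ requires the laws $\mu_t$ or $\pi$, so Proposition 4 describes the limit of tuning rather than a tuning procedure. One improvement needs only $\mathbf P$: if the elements of $Q$ are rational, any multiple $p$ of their common denominator removes $B_p$ at every step.

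### 3.3 Uniformity in Time

A good sample size at one horizon need not be good at another. Out of equilibrium, every large sample size has a bad horizon.

**Proposition 5.** *Let $(\mathbf P,c)$ be regular and $\mu_0\ne\pi$. For each method, $\sup_nV_n(N)\asymp N^{-3/2}$ for all large squares $N$.*

*Proof.* The upper bound follows from (12) and summation by parts.

Put $r_t:=\max_i|x_t(i)-x_\infty(i)|$, which is a norm of $(\mu_0-\pi)\mathbf P^t$. We have $r_0>0$ and $r_t\to0$. Since $\mathbf P$ is invertible, $r_{t+1}\ge br_t$ for some constant $b>0$. If $p>1/(2r_0)$, the first $t$ with $pr_t\le1/2$ therefore satisfies $pr_t\ge b/2$. For some $i$,

$$\langle px_t(i)\rangle+\langle px_\infty(i)\rangle\ge\langle p(x_t(i)-x_\infty(i))\rangle\ge b/2.$$

One of the two terms on the left is at least $b/4$. If it is the second, then $\langle px_\tau(i)\rangle\ge b/5$ for all large $\tau$. In both cases, there is a finite $\tau$ with $\langle px_\tau(i)\rangle\ge b/5$.

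By Lemma 2, $A_p(\mu_\tau,c)\ge a$, where $a>0$ is independent of $p$ and $\tau$. Keep only the term $k=0$ of (10) at horizon $\tau+1$. Lemma 1 and (12) give $N^2V_{\tau+1}(N)\ge ap-\mathcal O(\sqrt p)$, with a constant independent of $\tau$. $\square$

## 4 Examples

### 4.1 A Two-State Chain

Let $P(1,1)=\alpha$ and $P(2,1)=\beta$ be distinct numbers in $(0,1)$, and let $c=(1,0)^T$. This pair is regular. Put $\lambda:=\alpha-\beta$ and $\pi_1:=\beta/(1-\lambda)$. Since $\Delta_1(\mathbf P^kc)=\lambda^k$, formulas (5) and (6) give

$$\Phi^{\rm SLSS}_\infty(p)=\frac{\kappa(\lambda)\kappa(p\pi_1)+\kappa(\pi_1)\kappa(p\lambda)}{1-\lambda^2},$$

$$\Phi^{\rm SSS}_\infty(p)=\frac{|\lambda|\,\kappa(p\pi_1)+\pi_1\kappa(p\alpha)+(1-\pi_1)\kappa(p\beta)}{1-\lambda^2}.$$

The first never exceeds the second. Indeed, $\kappa(\lambda)\le|\lambda|$, and

$$\pi_1(1-\pi_1)\|\psi_{p\alpha}-\psi_{p\beta}\|^2\le\pi_1\|\psi_{p\alpha}\|^2+(1-\pi_1)\|\psi_{p\beta}\|^2.$$

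To be accurate, SLSS needs two numbers, $p\pi_1$ and $p\lambda$, to be near integers, while SSS needs three. For almost every $(\alpha,\beta)$, the best long-run exponents are $7/4$ and $5/3$.

For an explicit instance, take $\pi_1=2^{-1/3}$ and $\lambda=2^{-2/3}$, so that $\alpha\approx0.924$ and $\beta\approx0.294$. The numbers $1,\pi_1,\lambda$ form a basis of a real cubic field. It is classical that then $\max(\langle p\pi_1\rangle,\langle p\lambda\rangle)\ge ap^{-1/2}$ for some $a>0$ [14, Chap. II]. Proposition 3 and Dirichlet's theorem give, for SLSS,

$$0<\liminf_{p\to\infty}N^{7/4}V_\infty(N)<\infty.$$

### 4.2 A Three-State Chain

When the leading term vanishes, the fluctuations of the array itself can set the rate. Take $\mu_0$ uniform and

$$\mathbf P=\begin{pmatrix}1/2&1/2&0\\0&1/2&1/2\\1/2&1/2&0\end{pmatrix},\qquad c=\begin{pmatrix}0\\1\\0\end{pmatrix}.$$

**Proposition 6.** *For SLSS applied to this chain and fixed $n$, the following hold as $p\to\infty$.*

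1. *If $p$ is odd and $n\ge2$, then $V_n(N)\sim\frac12N^{-3/2}$.*
2. *If $p\equiv\pm2\pmod6$ and $n\ge1$, then $V_n(N)\asymp N^{-2+2^{-n}}$.*

*Proof.*

1. The vector $\mathbf Pc$ is constant, so $\Phi_n(p)=\Psi_p(\mu_{n-1},c)$. For $s=c$, we have $\gamma_2^p=\psi_{p/2}$ and $\gamma_1^p=\gamma_3^p=-\psi_{p/2}$. Also $\mu_{n-1}(2)=1/2$. By (4) and (5), $A_p=B_p=\kappa(p/2)$, which equals $1/4$ for odd $p$. Apply (9).

2. Let $m_t:=N\widehat\mu_t(2)$. The copies in state 2 occupy a block $J$ of $m_t$ consecutive ranks. By (3), the copy of rank $k=(\ell_1-1)p+j$, $1\le j\le p$, is moved by the point in row $\sigma_1^{-1}(j)$. Put $\varepsilon_k:=1$ if $\sigma_1^{-1}(j)\le p/2$, and $\varepsilon_k:=-1$ otherwise. This sequence has period $p$, and one period is a uniform arrangement of $p/2$ signs of each kind.

   A copy moves to state 2 exactly when $k\in J$ and $\varepsilon_k=1$, or $k\notin J$ and $\varepsilon_k=-1$. Hence
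   $$m_{t+1}=\frac N2+\sum_{k\in J}\varepsilon_k.$$

   Let $r_t$ be the distance from $m_t$ to $p\mathbb Z$. Let $S(r)$ denote the sum of $r$ signs drawn without replacement from one period. Complete periods sum to zero and $S(r)$ is symmetric. So, given $\mathcal F_t$, the last sum has the law of $S(r_t)$. Since $|S(r_t)|\le p/2$ and $N/2\in p\mathbb Z$, we have $r_{t+1}=|m_{t+1}-N/2|$. Its conditional law is that of $|S(r_t)|$.

   For $1\le r\le p/2$,
   $$\mathbb E[S(r)^2]=\frac{r(p-r)}{p-1}\in[r/2,r],\qquad\mathbb E[S(r)^4]\le3r^2.$$
   The second bound holds because convex functions of the sum have no larger expectation without replacement than with replacement [8, Theorem 4]. The Paley–Zygmund inequality gives $\mathbb P(S(r)^2\ge r/4)\ge1/48$. Together with Jensen's inequality, this yields
   $$\tfrac1{192}\,r^{\theta/2}\le\mathbb E|S(r)|^\theta\le r^{\theta/2},\qquad0<\theta\le2,$$
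   which is also true for $r=0$.

   Finally, $m_0=N/3+\mathcal O(1)$ and $3\nmid p$, so $r_0=p/3+\mathcal O(1)$. Iterating the last bounds,
   $$N^2V_n(N)=\mathbb E[r_n^2]\asymp\mathbb E[r_{n-1}]\asymp\dots\asymp\mathbb E\big[r_0^{2^{1-n}}\big]\asymp N^{2^{-n}}.\qquad\square$$

For $n=2$ and $p\equiv\pm2\pmod6$, we have $\Phi_2(p)=0$ and $N^2V_2\asymp\sqrt p$. The order of the remainder in (9) therefore cannot be reduced in general.

### 4.3 The Queue, the Gambler and the Diffusion

None of the three problems in [2, Sect. 4] is additive, as the last transition shows. For the queue, $g_0$ takes two values and $g_1$ takes three. For the gambler and the diffusion, the cost is an indicator. The function $g_i$ is then constant for some reachable states, and nonconstant for a reachable state at the boundary of the target set. With an initial array as in Sect. 2, Proposition 2 shows that the SLSS variance is not $o(N^{-3/2})$ in any of these examples.

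In the diffusion example, the walk moves left, stays or moves right with probabilities $1/4$, $1/2$ and $1/4$. If $4\mid p$, every $\gamma_i^p$ vanishes and $B_p=0$ at every step. If $p\equiv2\pmod4$, then $\gamma_i^p=(s(i-1)-s(i+1))\psi_{1/2}$, and

$$B_p(\mu_t,s)=\tfrac14\operatorname{Var}\big(s(X_t-1)-s(X_t+1)\big).$$

This is positive at the last step. The values of $p$ first tried in [2] were multiples of 10, and among these the multiples of 4 are exactly the multiples of 20. The leading term thus supplies a mechanism for the reported oscillation. We do not claim that the remainder in (9) is negligible at the sample sizes used there.

## 5 The Proofs

### 5.1 Proof of Lemma 1

*Proof.* We condition on $\mathcal F_t$ and write $\widehat x:=\widehat x_t$ and $T:=TV(s)$.

1. Consider SLSS. For $x,y\in[0,1]$, let
$$D(x,y):=\#\{\ell:W_\ell\in(0,x]\times(0,y]\}-Nxy.$$
By (1) and (2),
$$N(\widehat\mu_{t+1}s-\widehat\mu_t\mathbf Ps)=\sum_{i=1}^K\sum_{h<K}\Delta_hs\,\big[D(\widehat x(i),q_h(i))-D(\widehat x(i-1),q_h(i))\big].\tag{15}$$

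   a. For a permutation $\sigma$ and $\alpha,\beta\in[0,1]$, define
   $$H_\sigma(\alpha,\beta):=\#\{l\le\lfloor p\beta\rfloor:\sigma(l)\le\lfloor p\alpha\rfloor\}-\lfloor p\alpha\rfloor\lfloor p\beta\rfloor/p.$$
   We claim that
   $$|D(x,y)-H_{\sigma_1}(\{px\},y)-H_{\sigma_2}(\{py\},x)|\le3.\tag{16}$$
   Cells contained in the rectangle contribute nothing to $D$. Consider the cells in column $\lfloor px\rfloor+1$ and rows $l\le\lfloor py\rfloor$. The point of such a cell lies in the rectangle if and only if $\sigma_1(l)-1+\xi^1_\ell\le p\{px\}$. This agrees with the condition $\sigma_1(l)\le\lfloor p\{px\}\rfloor$ for all but at most one $l$. The area term for these cells is $\{px\}\lfloor py\rfloor$, which exceeds the centering term of $H_{\sigma_1}(\{px\},y)$ by a number in $[0,1]$. Their contribution therefore differs from $H_{\sigma_1}(\{px\},y)$ by at most 1. The partial row is treated in the same way, and the corner cell contributes at most 1 in absolute value. This proves (16).

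   b. For a uniform permutation $\sigma$ and vectors $u,u',v,v'\in\mathbb R^p$, each with sum zero, a direct computation [7] gives
   $$\operatorname{Cov}\Big(\sum_lu_lv_{\sigma(l)},\sum_lu'_lv'_{\sigma(l)}\Big)=\frac{(u\cdot u')(v\cdot v')}{p-1}.$$
   Apply this to centered indicators, and put $\bar\alpha:=\lfloor p\alpha\rfloor/p$. The variables $H_\sigma$ have mean zero, and
   $$\begin{aligned}\operatorname{Cov}(H_\sigma(\alpha,\beta),H_\sigma(\alpha',\beta'))&=\frac{p^2}{p-1}\kappa(\bar\alpha,\bar\alpha')\kappa(\bar\beta,\bar\beta')\\&=p\,\kappa(\alpha,\alpha')\kappa(\beta,\beta')+\mathcal O(1),\end{aligned}\tag{17}$$
   with an absolute constant.

   c. Let $Y$ be the right side of (15) with each $D$ replaced by its approximation (16). The replacement changes the sum by at most $6KT$. By (17) and the independence of $\sigma_1$ and $\sigma_2$,
   $$\operatorname{Var}(Y)=p\big(\|\Gamma_{p,1}\|^2+\|\Gamma_{1,p}\|^2\big)+\mathcal O(T^2),$$
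   where
   $$\Gamma_{a,b}:=\sum_{i=1}^K(\psi_{a\widehat x(i)}-\psi_{a\widehat x(i-1)})\otimes\gamma_i^b.$$
   Since $\psi_0=\psi_p=0$, summation by parts gives $\|\Gamma_{p,1}\|^2=A_p(\widehat\mu_t,s)$. For $u_1\in(\widehat x(i-1),\widehat x(i)]$, we have $\Gamma_{1,p}(u_1,\cdot)=\gamma_i^p-\sum_j\widehat\mu_t(j)\gamma_j^p$. Thus $\|\Gamma_{1,p}\|^2=B_p(\widehat\mu_t,s)$. By the Cauchy–Schwarz inequality,
   $$N^2\operatorname{Var}(\widehat\mu_{t+1}s\mid\mathcal F_t)=p\Psi_p(\widehat\mu_t,s)+\mathcal O\Big(T^2+T\sqrt{p\Psi_p(\widehat\mu_t,s)}\Big).$$
   By (8), $p\Psi_p(\widehat\mu_t,s)=p\Psi_p(\mu_t,s)+\mathcal O(T^2Ne_t)$. The result follows from (7) and $\sqrt{Ne_t}\le1+Ne_t$.

2. Consider SSS. Now $N^2\operatorname{Var}(\widehat\mu_{t+1}s\mid\mathcal F_t)$ is the sum of the variances of $G$ over the $N$ cells, each at most $T^2$. Let $\eta>0$ be a lower bound for the entries of $\mathbf P$ and the nonzero entries of $\mu_0$. If $p\le2/\eta$ or $e_t\ge\eta/4$, both terms on the left of the claimed inequality are $\mathcal O(NT^2)=\mathcal O(T^2(1+Ne_t))$, and we are done.

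   Otherwise, either $\widehat\mu_t$ is a point mass or all its entries exceed $1/p$. So the interior of each column contains $\widehat x(i)$ for at most one index $i$. Likewise, for each $i$, the interior of each row contains at most one $q_h(i)$.

   Suppose that the interior of a column contains $\widehat x(i)$. In all but at most $K^2$ rows, $g_i$ and $g_{i+1}$ are constant, and the cell variance is $\kappa(p\widehat x(i))(g_i-g_{i+1})^2$. This column contributes
   $$p\,\kappa(p\widehat x(i))\|g_i-g_{i+1}\|^2+\mathcal O(T^2).$$
   If $\widehat x(i)$ lies on a grid line, there is no such column and $\kappa(p\widehat x(i))=0$.

   Every other column lies over one interval $(\widehat x(i-1),\widehat x(i)]$ and contributes $\sum_{h<K}\kappa(pq_h(i))(\Delta_hs)^2$. For each $i$, there are $p\widehat\mu_t(i)+\mathcal O(1)$ such columns. The total is $p\Psi_p(\widehat\mu_t,s)+\mathcal O(T^2)$, and (8) completes the proof. $\square$

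### 5.2 Proof of Lemma 2

*Proof.*

1. Since $s$ is nonconstant, each $g_i$ has a jump in $(0,1)$. By regularity, no other $g_j$ jumps at that point. So the $\gamma_i^1$ are linearly independent, and so are the differences $\gamma_i^1-\gamma_{i+1}^1$. Let $a>0$ be the least eigenvalue of the Gram matrix of these differences. For SLSS,
$$A_p=\int_I\Big\|\sum_{i<K}\psi_{px(i)}(v)(\gamma_i^1-\gamma_{i+1}^1)\Big\|^2dv\ge a\sum_{i<K}\kappa(px(i)).$$
For SSS, the same bound follows from (6) and $\|g_i-g_{i+1}\|\ge\|\gamma_i^1-\gamma_{i+1}^1\|$. Now use (4).

2. Let $s=\mathbf Pc$. Let $b>0$ be the minimum of $|\sum_h\epsilon_h\Delta_hs|$ over nonzero $\epsilon\in\{-1,0,1\}^{K-1}$. For SSS, the claim follows from (6), (4) and $|\Delta_hs|\ge b$.

   For SLSS, fix $i\ge2$ and put $f_h:=\psi_{pq_h(i)}-\psi_{pq_h(1)}$. Each $f_h$ has mean zero and takes at most two values, which differ by 1. So $f_h(v)-f_h(v')\in\{-1,0,1\}$. For every $j<K$,
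   $$\begin{aligned}\|\gamma_i^p-\gamma_1^p\|^2&=\frac12\int_{I^2}\Big(\sum_h\Delta_hs\,(f_h(v)-f_h(v'))\Big)^2dv\,dv'\\&\ge\frac{b^2}2\int_{I^2}(f_j(v)-f_j(v'))^2dv\,dv'=b^2\kappa\big(p(q_j(i)-q_j(1))\big).\end{aligned}$$
   Since $\mu(1)\mu(i)>0$, the claim follows from (5) and (4). $\square$

### 5.3 Proof of Lemma 3

*Proof.* A linear relation has the form

$$L(\mathbf P)+\sum_t\mu_tf_t=0,$$

where $L$ is affine, the $f_t$ are column vectors with $f_t(K)=0$, and $\mu_\infty:=\pi$. The sum runs over the times appearing in $\mathcal L$. Substitute $\mathbf P=\lambda\,\mathrm{Id}+(1-\lambda)\mathbf 1\nu$, where $0<\lambda<1$ and $\nu$ is any positive probability vector. Then $\pi=\nu$ and $\mu_t=\nu+\lambda^t(\mu_0-\nu)$, while $L(\mathbf P)$ is affine in $\lambda$.

- In (a), subtract the relations for two initial laws. This gives $\sum_t\lambda^t(\mu_0-\mu_0')f_t=0$, so $(\mu_0-\mu_0')f_t=0$ for each $t$ and all positive $\mu_0,\mu_0'$.
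- In (b), the coefficient of $\lambda^t$ gives $(\mu_0-\nu)f_t=0$ for each $t\ge2$ and all $\nu$.
- In (c), letting $\lambda\to1$ gives $L(\mathrm{Id})+\nu f_\infty=0$ for all $\nu$.

In every case each $f_t$ is constant, hence zero. Then $L$ vanishes identically. The remaining members of $\mathcal L$ are affine coordinates on the set of stochastic matrices, so all the coefficients of the relation are zero. $\square$

## 6 Conclusion

For finite chains at a fixed step, the $\mathcal O(N^{-3/2})$ bound of [2] for SLSS is sharp except in the additive case, but it can always be beaten at suitable sample sizes. For almost every chain in the settings of Table 1, the best exponent is $3/2+1/(2d)$, where $d$ counts the numbers that the grid must approximate. The Latin property lowers $d$ by $K-1$ in the long run and for generic initial laws, because only differences between rows of the transition matrix enter $B_p$. For regular chains started out of equilibrium, the improvement cannot hold at all steps at once.

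Our lower bounds concern the two samplers of Sect. 2. They do not apply to other point sets with the Sudoku property, such as suitable scrambled nets. We have not treated chains with infinitely many reachable states. We also do not know which exponents can occur when the leading term vanishes, beyond those of Proposition 6.
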